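\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\net}{\mathcal{N}}

\title{On the Cost of Continuity for Neural Computation in Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adler and Shavit showed that about $\sqrt m$ neurons are necessary and sufficient to permute $m$ Boolean features in superposition, at constant depth, precision and sparsity. We show that this square-root law does not extend to exact computation with \emph{graded} features, whose strengths range over $[0,1]$. Let up to $v$ features be active, and fix the feature dictionaries in advance. Then almost every permutation requires
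\[
\Omega\bigl(\sqrt{vm/d}+v^{2/3}m^{1/3}\bigr)
\]
neurons in total at depth $d$. The bound allows arbitrary real weights, skip connections, continuous activations with finitely many corners, and differentiable operations at no cost. It extends to pairwise AND under a bound on feature influence. For permutations, a ReLU construction matches it up to logarithmic factors when $v\le m^{1/4}$ and $d\ge c\log^2m$. The obstacle is continuity. Deep networks with long weights that also have step gates need only $\tilde O(m^{1/3}+v)$ neurons when $v\le\sqrt m$. Thus a step gate can reduce the number of neurons from $\tilde\Omega(N^{5/3})$ to $N$, even when neither depth nor precision is limited.
\end{abstract}

\section{Introduction}

A network computes in \emph{superposition} when it processes more features than it has neurons, relying on the fact that few features are active together \cite{elhage,vaintrob}. Adler and Shavit \cite{AS} determined the cost of such computation for basic Boolean problems, up to a factor of $\sqrt{\log m'}$. With a constant number of active inputs, width $O(\sqrt{m'}\log m')$ suffices to permute $m'$ features or to compute $m'$ pairwise ANDs. Width $\Omega(\sqrt{m'\log m'})$ is necessary at constant depth and precision, because the weights must describe the instance.

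These results suggest that storage is the only bottleneck: once a network has enough weights to hold a feature map, it can apply that map. We test this against a property that the Boolean abstraction omits. Features have strengths. In the original toy model \cite{elhage}, for example, an active feature takes a value anywhere in $[0,1]$. Adler and Shavit name the restriction to Boolean features as a limitation. They also ask whether there are problems on which operations other than ReLU bring an asymptotic gain.

We find that these two issues are linked. A continuous network that must respond exactly to a faint feature in the presence of stronger ones cannot put most of its neurons to work on that feature. Its capacity therefore falls polynomially with the number of active features, although the instance is no longer to describe than before. A discontinuous gate can remove the obstacle.

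\medskip
{\bf Problem Formulation:}
An input is a vector $y\in[0,1]^m$ with at most $v$ nonzero entries. The graded AND of a set of features is their minimum, which is the usual AND on Boolean inputs. Let $H$ be a family of $m'$ distinct $k$-element subsets of $[m]$, and let $\pi:H\to[m']$ be a bijection, called an \emph{ordering}. The \emph{graded $k$-AND} instance $F_\pi$ is given by
\[
F_\pi(y)_{\pi(e)}=\min_{i\in e}y_i\qquad(e\in H).
\]
Its \emph{maximum feature influence} $\Delta$ is the largest number of sets in $H$ containing one feature. The case $k=1$, $m'=m$ is \emph{graded Neural Permutation}.

Features are encoded by two \emph{dictionaries}, matrices $C$ and $C'$ with $m$ and $m'$ columns. The network receives $Cy$ and must output exactly $C'F_\pi(y)$. The dictionaries may depend on $H$ but not on $\pi$, since otherwise $C'$ could absorb the ordering. Our only other assumption is that the columns of $C'$ are distinct.

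In the \emph{unordered} problem for a family $G$ of $k$-sets, the network receives $Cy$, with $C$ independent of $G$, and outputs only the total strength
\[
f_G(y)=\sum_{e\in G}\min_{i\in e}y_i .
\]
On Boolean inputs this number is equivalent to the multiset of outputs, which is what the unordered problem of \cite{AS} asks for.

The \emph{size} $N$ of a network is its total number of neurons, including input neurons. Throughout, $k$ is a constant, $m$ and $m'$ are large, logarithms are binary, and a tilde hides logarithmic factors.

\paragraph{Our Results}
For $v\le m^{1/4}$ and every depth $d\ge c\log^2m$, where $c$ is an absolute constant, the worst-case size of a continuous network for graded Neural Permutation, with the best dictionaries, is
\[
\tilde\Theta\bigl(\sqrt{vm/d}+v^{2/3}m^{1/3}\bigr).
\]
This equals the cost of $v$ separate networks, each handling $m/v$ features of which one is active.

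\medskip
{\bf Lower Bounds:}
The lower bound holds for all $v\le m$ and all $d$, with no logarithmic loss. It also holds for graded $k$-AND, with $m'$ in place of $m$, whenever $k\le v\le m'/(2\Delta)$ (Theorem~\ref{thm:ordered}). On these problems a constant-depth perceptron of width $n$ can therefore compute only $O(n^2/v)$ features. Once $v\gg\log n$, this is below the $O(n^2/\log n)$ limit of \cite{AS}, and it needs no bound on precision. For the unordered problem we lose only a logarithmic factor (Theorem~\ref{thm:unordered}).

The proof shows that every continuous network has an input at which each further feature disturbs only $O(N/v)$ of its nonlinearities. We then show that a network this quiet has only $O(N^2/v+N)$ effective parameters, even if all its weights are nonzero.

\medskip
{\bf Upper Bounds:}
The matching construction uses only ReLUs (Theorem~\ref{thm:relu}). So in the range above, quadratic activations, GELU, softmax and pooling gain at most logarithmic factors. Step gates, which compute $\mathbf 1[z>0]$, gain a polynomial factor (Theorem~\ref{thm:step}). With depth and precision unrestricted, the sizes compare as follows.

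\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Graded problem & ReLU and step gates & Continuous networks\\
 & (every instance) & (almost every instance)\\
\hline
Neural Permutation, $v=\lfloor m^{1/3}\rfloor$ & $\tilde O(m^{1/3})$ & $\Omega(m^{5/9})$\\
Unordered 2-AND, $v=m$ & $O(m\log^2m)$ & $\Omega(m^{4/3}/\log^{1/3}m)$\\
Unordered 3-AND, $v=m$ & $O(m\log^2m)$ & $\Omega(m^{5/3}/\log^{1/3}m)$\\
\hline
\end{tabular}
\end{center}

This answers the question of \cite{AS} about other activations affirmatively, for exact computation measured by total size. All three targets are continuous and piecewise linear, so the discontinuity is useful only inside the computation.

\subsection{Related Work}

The closest work is \cite{AS}, from which we take the problems and the notion of feature influence. Computation in superposition was formalized by Vaintrob, Mendel and H\"anni \cite{vaintrob}. H\"anni et al.\ \cite{hanni} emulate Boolean circuits of width $m$, on most inputs where they are $v$-sparse, using width $\tilde O(m^{2/3}v^2)$. Shi et al.\ \cite{survey} survey later developments. Garg, Kleinberg and Peng \cite{GKP} show that reading graded features with linear probes takes dimension nearly quadratic in $v$. That bound is logarithmic in $m$ and concerns a linear decoder. The published lower bounds we know for general networks on permutations and ANDs come from description length, and do not grow with $v$.

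Hertrich and Sering \cite{HS} study ReLU networks as a model of exact real computation without branching. They ask whether some piecewise linear function computable in strongly polynomial time needs superpolynomial size in that model. Hertrich and Loho \cite{HL} prove such bounds for monotone and input-convex networks. Our separation is only polynomial and does not settle that question, but it places no restriction on signs, weights or depth.

We use several known tools. Zooming in on a point makes most neurons linear, a fact used to remove biases in \cite{HBDS} and to prove depth separations in \cite{safran}. Our count of sign patterns follows the VC dimension bounds of \cite{GJ,BMM}, and our sampling step is the standard leave-one-out argument \cite{GW}. The new ingredients are the quiet point and the reduction in parameters that it permits. Our ReLU construction combines bit tests and peeling from sparse recovery \cite{CM,BGIKS}, the hashing of a table into buckets as in batch codes \cite{IKOS}, and bit extraction \cite{BMM,VYS}. Our step construction is a form of mass production in the sense of Uhlig \cite{uhlig}. It packs many computations into one polynomial, as in packed secret sharing \cite{FY}, and packs that polynomial into one number by Kronecker substitution.

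\section{Modeling Neural Computation}

We prove the lower bounds in a permissive model and give the constructions in standard ones.

\subsection{Lower bound: Continuous networks}

A \emph{continuous network} is a directed acyclic graph with real inputs, designated outputs, and gates of two kinds.
\begin{itemize}
\item A \emph{free gate} applies any everywhere differentiable function to any number of earlier values. Examples are affine maps, products, GELU, softmax, and normalization with a positive regularizer.
\item A \emph{neuron} applies a continuous function $\sigma:\R\to\R$ to one earlier value, its \emph{preactivation}. We require that $\sigma$ have finite one-sided derivatives everywhere, and that these agree outside a finite set of \emph{corners}. Each neuron may have its own $\sigma$.
\end{itemize}
The size is the number of input coordinates plus the number of neurons. The depth is the largest number of neurons on a path, and $d\ge1$ always denotes an upper bound on it. Max pooling fits the model, since $\max(a,b)=a+\relu(b-a)$.

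\subsection{Upper bound: ReLU and step networks}

In a \emph{ReLU network}, the free gates are affine and every neuron computes $\relu(z)=\max(z,0)$. It is \emph{bias-free} if its free gates are linear. A \emph{step network} is a ReLU network that may also have neurons computing $\mathbf 1[z>0]$.

The multi-layer perceptron of \cite{AS}, with width $n$ and depth $d$, is a ReLU network of size at most $n(d+1)$. Conversely, take a ReLU network of size $N$ and depth $d$ with nonnegative inputs and at most $N$ outputs, all nonnegative. Copying each value forward turns it into a perceptron of width $N$ and depth $d+1$.

\section{Upper Bounds}

\begin{theorem}\label{thm:relu}
There is a constant $c$ such that for every $v\le\sqrt m$ there is a $0/1$ dictionary $C=C'$, with $O(v\log^2m)$ rows, that has the following property. For every $d\ge c\log^2m$, every graded Neural Permutation instance is computed by a ReLU network of depth at most $d$ and size
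\[
\tilde O\bigl(\sqrt{vm/d}+v^{2/3}m^{1/3}+v^2\bigr).
\]
\end{theorem}

For $v\le m^{1/4}$ the third term is at most the second.

\begin{theorem}\label{thm:step}
\emph{(a)} For $v\le\sqrt m$ and the same dictionary, every graded Neural Permutation instance is computed by a step network of size $\tilde O(m^{1/3}+v)$.

\emph{(b)} For $k\in\{2,3\}$ and every family $G$ of $k$-subsets of $[m]$, a step network of size $O(m\log^2m)$ computes $f_G(y)$ from $y$ on all of $[0,1]^m$.
\end{theorem}

We describe the constructions here and complete the proofs in Appendices~\ref{app:relu} and~\ref{app:step}.

\subsection{Input encoding via hashing}

Let $R=2\lceil\log m\rceil$ and $B=256v$. We use hash functions $h_1,\dots,h_R:[m]\to[B]$, and call each set $h_t^{-1}(b)$ a \emph{bucket}. A function $h_t$ \emph{isolates} $i\in S$ if no other member of $S$ has the same value under $h_t$.

\begin{lemma}\label{lem:hash}
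For $v\le\sqrt m$, the hash functions can be chosen so that every bucket has at most $m/v$ features, and in every nonempty $S\subseteq[m]$ with $|S|\le v$, more than half the members are isolated by some $h_t$.
\end{lemma}

Give the features in each bucket distinct \emph{addresses} in $\{0,1\}^L$, where $L=\lceil\log(m/v)\rceil$. For each bucket, position $j\in[L]$ and bit $\beta$, the vector $Cy$ has a coordinate $z_{j,\beta}$. It is the total strength of the features in that bucket whose address has bit $\beta$ in position $j$. Thus $C$ has $2LRB=O(v\log^2m)$ rows, and its columns are distinct.

\subsection{A warm-up special case: one active feature}

If a bucket holds a single active feature, with strength $\alpha$ and address $w$, its coordinates give us $(\alpha,\alpha w)$. We can then consult a table at whatever scale $\alpha$ happens to have.

\begin{lemma}\label{lem:lookup}
Let $T=2^L$, let $q\le T^{1/3}$ be a power of two, and let $\phi:\{0,1\}^L\to\{0,1\}$. A ReLU network of size $O(\sqrt{T/q})$ and depth $O(q)$ maps $(\alpha,\alpha w)$ to $\alpha\phi(w)$ for all $\alpha\ge0$ and $w\in\{0,1\}^L$.
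\end{lemma}

\subsection{High level outline of the main algorithm}

When several features share a bucket, the network extracts a portion of the dominant one, or nothing.

\begin{lemma}\label{lem:extract}
Let $y\ge0$. From the coordinates of one bucket, $O(L)$ ReLUs in constant depth compute a pair $(\alpha,\alpha w)$ with $\alpha\ge0$ and $w\in\{0,1\}^L$. If $\alpha>0$, then $w$ is the address of a feature $i$ of the bucket with $y_i\ge\alpha$. If $i$ is the only active feature of the bucket, then $\alpha=y_i$.
\end{lemma}

The algorithm maintains the encoding of a residual vector, initially $Cy$, and an output, initially zero. Write $C_i$ for column $i$ of $C$. A \emph{stage} does the following in parallel for all buckets of one hash function.
\begin{enumerate}
\item Extract $(\alpha,\alpha w)$ from the residual.
\item Using tables for this bucket only, compute $\alpha C_i$ and $\alpha C_{\pi(i)}$, where $i$ has address $w$.
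\item Subtract the first vector from the encoded residual and add the second to the output.
\end{enumerate}
Running one stage for each hash function removes more than half of the active features, so $O(\log^2m)$ stages suffice.

The $B$ lookups of a stage run at unrelated scales, and each has its own neurons. Step gates bring all the addresses to a common scale. The lookups can then share their neurons, which is the source of the saving in Theorem~\ref{thm:step}.

\section{Lower Bounds}

All proofs for this section appear in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:ordered}
Let $H$ consist of $m'$ sets of size $k$, with maximum feature influence $\Delta$, and let $k\le v\le m'/(2\Delta)$. Fix any dictionaries $C,C'$ such that $C'$ has distinct columns. For all but a $2^{-\Omega(m')}$ fraction of the orderings $\pi$, every continuous network of size $N$ and depth at most $d$ that computes $F_\pi$ exactly on $v$-sparse graded inputs satisfies
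\[
N=\Omega\bigl(\sqrt{vm'/d}+v^{2/3}m'^{\,1/3}\bigr).
\]
The implied constants depend only on $k$.
\end{theorem}

For Neural Permutation we have $\Delta=1$. The bound then holds for all $v\le m$, because a network for sparsity $v$ also handles every smaller sparsity.

\begin{corollary}\label{cor:width}
Under the hypotheses of Theorem~\ref{thm:ordered}, perceptrons of width $n$ and depth $d$ can compute every ordering only if $m'=O(n^2d^3/v)$. For graded Neural Permutation with $v\le m^{1/3}$, the optimal width at polylogarithmic depth $d\ge c\log^2m+1$ is $\tilde\Theta(\sqrt{vm})$.
\end{corollary}

\begin{theorem}\label{thm:unordered}
Let $2\le k\le v\le m$ and fix any dictionary $C$. For all but a $2^{-\Omega(m^k)}$ fraction of the families $G$ of $k$-subsets of $[m]$, every continuous network of size $N$ and depth at most $d$ that computes $f_G$ exactly on $v$-sparse graded inputs satisfies
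\[
N=\Omega\Biggl(\sqrt{\frac{v\,m^k}{d\log m}}+\Bigl(\frac{v^2m^k}{\log m}\Bigr)^{1/3}\Biggr).
\]
\end{theorem}

For $k=2$, the functions $-2f_G$ and $\sum_{\{i,j\}\in G}|y_i-y_j|$ differ by a linear function. So the total variation of $y\in[0,1]^m$ on a random graph needs $\Omega(m^{4/3}/\log^{1/3}m)$ ReLUs at any depth.

The idea is the same for both theorems. Call a neuron \emph{live} at an input if its preactivation sits exactly at a corner. Only live neurons respond nonlinearly, to first order, when a faint feature is added. If that feature moves a live neuron, the neuron leaves its corner and is no longer live for any still fainter feature. An adversary can add $\Theta(v)$ successively fainter features, so at some point no available addition moves more than $O(N/v)$ live neurons.

At that point the derivative of the network still reveals most of the instance. The derivative is computed by a ReLU network, and we show that this network can be rebuilt, on most additions, from its preactivations on $O(N)$ sampled additions. Only $O(N^2/v)$ of those numbers are nonzero. They take the place of the weights in the counting argument.

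\section{Limitations}

Our lower bounds concern exact computation and use features of very different strengths. They give no bound for a fixed additive error. They also fail for Boolean features at large depth: on Boolean inputs, every step gate in Theorem~\ref{thm:step} receives a multiple of $1/2$ and can be replaced by two ReLUs. As in \cite{AS}, the hard instances are random.

We prove tightness only for Neural Permutation, in the stated ranges of $v$ and $d$, and up to logarithmic factors. Our step networks have polynomial depth and weights with polynomially many bits. We do not know whether step gates give a polynomial saving on these problems at constant depth and precision.

\appendix
\section*{Appendix}

\section{Full Proofs of Lower Bounds}\label{app:lower}

Let $H$ be a family of $M$ sets of size $k$, and put $\tau=\lfloor v/k\rfloor\ge1$. Write $\mathbf 1_e$ for the indicator vector of $e\in H$. Networks in the lemmas below have one output. A bias-free ReLU network is \emph{$r$-quiet} on an input if at most $r$ of its ReLUs have nonzero preactivation there.

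\subsection{Finding a quiet point}

\begin{lemma}\label{lem:tangent}
Let $\net$ be a continuous network of size $N$ and depth at most $d$, and let $y\in\R^m$. There is a bias-free ReLU network $\net_y$, of size at most $N$ and depth at most $d$, such that the following hold for every $u\in\R^m$.
\begin{enumerate}
\item[(i)] $\net_y(Cu)$ is the right derivative of $\net(C(y+tu))$ at $t=0$.
\item[(ii)] Suppose that $j$ ReLUs of $\net_y$ have nonzero preactivation on $Cu$. Then for all small $t>0$, the network $\net$ has at least $j$ fewer live neurons at $y+tu$ than at $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We propagate right derivatives through $\net$ in topological order. At the inputs they form the vector $Cu$. At a free gate, or a neuron that is not live, the chain rule expresses the derivative as a linear combination of earlier derivatives, with coefficients that do not depend on $u$. Now consider a live neuron whose left and right slopes are $s_-$ and $s_+$. If its preactivation has derivative $p$, then its output has derivative
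\[
s_-p+(s_+-s_-)\relu(p).
\]
These rules define $\net_y$, with one ReLU for each live neuron. Each of its paths follows a path of $\net$, so the depth does not increase. This proves (i).

Preactivations are continuous in $t$, and each neuron has finitely many corners. Hence a neuron that is not live at $y$ is not live at $y+tu$ for small $t$. A neuron at a corner $\kappa$ with $p\ne0$ has preactivation $\kappa+tp+o(t)$, which is not a corner for small $t>0$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:quiet}
There is a point $y\in[0,1)^m$, whose support is a union of at most $\tau-1$ sets of $H$, such that $\net_y$ is $(N/\tau)$-quiet on $C\mathbf 1_e$ for every $e\in H$.
\end{lemma}

\begin{proof}
Start at $y=0$. While some $e$ violates the conclusion, replace $y$ by $y+t\mathbf 1_e$, with $0<t\le1/\tau$ small enough for Lemma~\ref{lem:tangent}(ii). Each step removes more than $N/\tau$ live neurons. There are at most $N$ at the start, so at most $\tau-1$ steps occur.
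\end{proof}

\subsection{Counting quiet networks}

We use Warren's theorem \cite{warren} in the form given in \cite{GJ}: if $s\ge W$, then $s$ real polynomials of degree at most $\delta\ge1$ in $W$ variables take at most $(8e\delta s/W)^W$ sign patterns in $\{-,0,+\}^s$. Padding the list shows that $(8e\delta s)^W$ is an upper bound for every $s\ge1$.

\begin{lemma}\label{lem:count}
Let $M\ge2$, $N\le M$, $d\ge1$ and $r\ge0$, and let $E$ be a nonempty index set with $|E|\le M$. For each $e\in E$, fix an input $x_e$ and a set $\Lambda_e$ of at most $M$ reals. There is a list $\mathcal L$ of maps on $E$, with
\[
\log|\mathcal L|=O\bigl(N(r+1)\min(d,r+1)\log M\bigr),
\]
that has the following property. Suppose that a bias-free ReLU network of size at most $N$ and depth at most $d$ is $r$-quiet on every $x_e$ and outputs $g(e)\in\Lambda_e$ there. Then $g$ agrees with some member of $\mathcal L$ on at least $9/10$ of $E$.
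\end{lemma}

\begin{proof}
We may assume $d\le N$. Pad the network to size $N$ with ReLUs that have zero weights. Place the inputs in layer $0$, each ReLU in the layer given by its depth, and the linear output in layer $d+1$. We call the output value a preactivation too. Every preactivation is a linear function of the values in lower layers. Let $h(e)\in\R^N$ list the values of all inputs and ReLUs on $x_e$.

\medskip\noindent\emph{Step 1: A small sample spans most inputs.}
Let $K=10N$, and draw $K+1$ independent uniform elements of $E$. Among their vectors $h(e)$, those that lie outside the span of the other $K$ are linearly independent, so there are at most $N$ of them. By symmetry, the last vector lies outside the span of the first $K$ with probability at most $N/(K+1)<1/10$. We can therefore fix $e_1,\dots,e_K$ such that, for at least $9/10$ of all $e$, the vector $h(e)$ is in the span of $h(e_1),\dots,h(e_K)$. Call these indices \emph{spanned}.

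\medskip\noindent\emph{Step 2: Rebuilding the weights.}
Let $V$ be the $K\times N$ matrix with rows $h(e_i)$. For $1\le\ell\le d+1$, let $V_\ell$ consist of its columns from layers below $\ell$. Choose a nonsingular submatrix $V[I_\ell,J_\ell]$ of $V_\ell$ whose order is the rank of $V_\ell$. It may be empty, with determinant $1$. Any nonsingular submatrix extends to one whose order is the rank, so we can take $I_1\subseteq I_2\subseteq\cdots$ and $J_1\subseteq J_2\subseteq\cdots$.

For a unit in layer $\ell$, let $p\in\R^K$ be its preactivations on the sample. Replace its incoming weights by the vector supported on $J_\ell$ with entries
\begin{equation}\label{eq:rebuild}
V[I_\ell,J_\ell]^{-1}\,p[I_\ell].
\end{equation}
The old and new linear functions agree on the rows of $V_\ell$ indexed by $I_\ell$. They therefore agree on the whole row space of $V_\ell$. For spanned $e$, this space contains the part of $h(e)$ below layer $\ell$. By induction on $\ell$, the rebuilt network has the same preactivations as the original on every spanned $e$.

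\medskip\noindent\emph{Step 3: Describing the rebuilt network.}
Its \emph{skeleton} consists of the sample, the layer of each unit, the sets $I_\ell$ and $J_\ell$, and the positions and signs of the nonzero ReLU preactivations on the sample. Nested sets are specified by recording when each element first enters. The number of skeletons is thus at most
\[
M^K\,(d+1)^N\,(d+2)^{K+N}\,(2N+1)^{Kr}=M^{O(N(r+1))}.
\]
Let $\theta\in\R^W$ list the nonzero ReLU preactivations on the sample and the $K$ sample outputs. Quietness gives $W\le K(r+1)$.

Fix a skeleton. Every entry of $V$, and of each vector $p$, is now a known constant or a known coordinate of $\theta$. Treat $\theta$ as a variable, and put
\[
D(\theta)=\prod_{\ell=1}^{d+1}\det V[I_\ell,J_\ell]^2 .
\]
Whenever $D(\theta)>0$, formula \eqref{eq:rebuild} defines a network. By Cramer's rule, each of its weights is a polynomial of degree at most $2N(d+1)$ divided by $D$. If we prescribe which ReLUs below layer $\ell$ are on, a preactivation in layer $\ell$ on input $x_e$ is a polynomial of degree at most $2N(d+1)\ell$ divided by $D^\ell$. Comparing it with a constant therefore amounts to finding the sign of a polynomial of degree $M^{O(1)}$.

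Define $g_\theta(e)$ to be the output of this network on $x_e$ if the network is $r$-quiet there and the output is in $\Lambda_e$. Otherwise set $g_\theta(e)=\bot$. Let $\mathcal L$ contain the maps $g_\theta$ for all skeletons and all $\theta$ with $D(\theta)>0$. By Steps 1 and 2, this list has the required agreement property.

\medskip\noindent\emph{Step 4: Counting the maps for one skeleton.}
We give two bounds. For the first, partition $\{D>0\}$ by the signs of all layer-1 preactivations on all $x_e$. Within each part the states of layer 1 are fixed, so we can refine by the signs in layer 2, and so on. In the last round, compare each output with every element of its set $\Lambda_e$. Each of the $d+1$ rounds uses $M^{O(1)}$ polynomials per part, and so multiplies the number of parts by $M^{O(W)}$. The map $g_\theta$ is the same throughout each final part. This gives $M^{O(Wd)}$ maps.

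For the second bound, consider every $e$, every unit, and every set $A$ of at most $r$ ReLUs. Form the preactivation that the unit would have on $x_e$ if exactly the ReLUs in $A$ were on. Compare it with zero or, for the output, with each element of $\Lambda_e$. This involves $M^{O(r+1)}$ polynomials, and their signs determine $g_\theta$. Indeed, we can process the units in order, keeping the set $A$ of ReLUs found to be on, and return $\bot$ as soon as more than $r$ ReLU preactivations are nonzero. This gives $M^{O(W(r+1))}$ maps.

Multiplying the smaller bound by the number of skeletons proves the lemma.
\end{proof}

\subsection{Ordered and unordered problems}

\begin{proof}[Proof of Theorems~\ref{thm:ordered} and~\ref{thm:unordered}]
For $a:H\to\Lambda$, where $\Lambda\subset\R$, put
\[
f_a(y)=\sum_{e\in H}a(e)\min_{i\in e}y_i .
\]
In the ordered case, fix a linear functional that takes distinct values on the columns of $C'$, and let $\Lambda$ be the set of these values. Applying the functional to the output costs nothing and gives a network for $f_a$. For uniform $\pi$, the map $a$ is a uniform bijection. Set $\mu=M=m'$.

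In the unordered case, let $H$ contain all $M=\binom mk$ sets and let $\Lambda=\{0,1\}$. For uniform $G$, the values of $a$ are independent fair bits. Set $\mu=M/\log M$. Here $M/(2\Delta)=m/(2k)$, so after reducing $v$ by at most a constant factor we may assume $k\le v\le M/(2\Delta)$. In both cases $\tau\le\mu$.

The claimed bounds are $\Omega(\sqrt{\tau\mu/d}+\tau^{2/3}\mu^{1/3})$. They are immediate if $N>M$, and we may assume $d\le N$. Fix $d\le N\le M$, and put $r=N/\tau$.

Suppose that a network $\net$ with these resources computes $f_a$. Take $y$ from Lemma~\ref{lem:quiet}, let $S$ be its support, and let $E$ be the family of sets in $H$ disjoint from $S$. Since $|S|\le v-k$, we have $|E|\ge M-v\Delta\ge M/2$. Moreover, $y+t\mathbf 1_e$ is an admissible input for every $e\in E$ and all small $t\ge0$.

Along this ray, the minimum over a set $e'\in H$ equals $t$ if $e'\subseteq S\cup e$ and $e'$ meets $e$. Otherwise it is constant. The only set of the first kind that avoids $S$ is $e$ itself, because all sets have size $k$. Hence
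\begin{equation}\label{eq:derivative}
\net_y(C\mathbf 1_e)=a(e)+c_S(e)\qquad(e\in E),
\end{equation}
where $c_S(e)$ depends only on $S$, on $e$, and on the values of $a$ outside $E$.

We bound the probability that any quiet network satisfies \eqref{eq:derivative}. Fix $S$ and condition on the values of $a$ outside $E$. Apply Lemma~\ref{lem:count} with $x_e=C\mathbf 1_e$ and $\Lambda_e=\Lambda+c_S(e)$. The resulting list is fixed by the conditioning. The probability that $a+c_S$ agrees with a given member on $9/10$ of $E$ is at most
\[
2^{|E|}\,\frac{\lfloor|E|/10\rfloor!}{|E|!}\quad\text{(ordered)},
\qquad\qquad
\exp(-0.32|E|)\quad\text{(unordered)}.
\]
The second estimate is Hoeffding's inequality. Both are $2^{-\Omega(\mu\log M)}$.

There are at most $M^2$ choices of $(N,d)$. There are at most $\min(2^M,2^m)$ choices of $S$, since it is a union of sets of $H$. In both cases the total number of choices is $2^{o(\mu\log M)}$. A union bound therefore gives a constant $c_1>0$ such that, with probability $1-2^{-\Omega(M)}$, every network for $f_a$ with $d\le N\le M$ satisfies
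\[
N(r+1)\min(d,r+1)\ge c_1\mu .
\]
If $r<1$, then $N\ge c_1\mu/4$, which suffices because $\tau\le\mu$. If $r\ge1$, then $r+1\le2N/\tau$, so
\[
2N^2d/\tau\ge c_1\mu\qquad\text{and}\qquad4N^3/\tau^2\ge c_1\mu .
\]
Since $\tau\ge v/(2k)$, both theorems follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
For the lower bounds, substitute $N\le n(d+1)$ into Theorem~\ref{thm:ordered}. For the upper bound, all three terms in Theorem~\ref{thm:relu} are at most $\sqrt{vm}$ when $v\le m^{1/3}$. Convert that network to a perceptron as in Section 2.2.
\end{proof}

\section{Further details and correctness of the ReLU construction}\label{app:relu}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Choose all hash values independently and uniformly. A bucket has expected size $m/(256v)$. By a Chernoff bound, it exceeds $m/v$ with probability at most $2^{-m/v}\le2^{-\sqrt m}$. So with probability $1-o(1)$ no bucket does.

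Fix $S$ of size $s\le v$, and reveal its $Rs$ hash values one at a time. Call a value a \emph{repeat} if it equals an earlier value of the same function. Given the past, a repeat has probability at most $1/256$. The probability of at least $Rs/4$ repeats is thus at most $2^{Rs}256^{-Rs/4}\le m^{-2s}$. Summing over all nonempty $S$ gives $o(1)$.

A bucket containing $j\ge2$ members of $S$ accounts for $j-1\ge j/2$ repeats. With fewer than $Rs/4$ repeats, there are therefore fewer than $Rs/2$ pairs $(t,i)$ for which $h_t$ fails to isolate $i$. So fewer than $s/2$ features fail to be isolated by every function.
\end{proof}

We use three elementary gadgets. A conjunction of Boolean literals takes one ReLU. For a bit $\beta$ and a real $x$ with $|x|\le U$, and for integers $z$ and $s$,
\begin{align}
\beta x&=\relu\bigl(x-U(1-\beta)\bigr)-\relu\bigl(-x-U(1-\beta)\bigr),\label{eq:gate}\\
\mathbf 1[z\ge s]&=\relu(z-s+1)-\relu(z-s).\label{eq:compare}
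\end{align}
Repeatedly comparing and subtracting with \eqref{eq:compare} extracts the digits of a $q$-bit integer in size and depth $O(q)$.

\begin{proof}[Proof of Lemma~\ref{lem:lookup}]
First let $\alpha=1$. Split $w$ into $(a,b,j)$, where $a$ and $b$ each have $O(\sqrt{T/q})$ possible values and $0\le j<q$. Compute the one-hot encodings of all three parts. Let $A$ be the fixed matrix with entries
\[
A(b',a')=\sum_{j'<q}2^{j'}\phi(a',b',j').
\]
Multiplying $A$ by the encoding of $a$ gives column $a$. Select its entry $b$ with \eqref{eq:gate}, extract the $q$ digits of that entry, and select digit $j$. The depth is $O(q)$ and the size is $O(\sqrt{T/q}+q)=O(\sqrt{T/q})$.

Now replace every bias $\gamma$ by $\gamma\alpha$. Since $\relu(\alpha z)=\alpha\relu(z)$ for $\alpha\ge0$, every value on input $(\alpha,\alpha w)$ is $\alpha$ times its former value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
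Let $z=z_{1,0}+z_{1,1}$ be the total strength in the bucket, and let $u_j=\min(z_{j,0},z_{j,1})$. Compute
\[
\alpha=\relu\Bigl(z-2\sum_{j=1}^Lu_j\Bigr),\qquad
\xi_j=\min\bigl(\alpha,\relu(z_{j,1}-z_{j,0})\bigr).
\]
If $\alpha=0$, then $\xi=0$. Suppose $\alpha>0$. Then $|z_{j,1}-z_{j,0}|=z-2u_j\ge\alpha$. So each position has a strictly heavier bit $w_j$, and $\xi=\alpha w$.

A feature whose address differs from $w$ contributes its strength to some $u_j$. The strength at address $w$ is therefore at least $z-\sum_ju_j\ge\alpha$. In particular, some feature has that address. Finally, if only one feature is active, all $u_j$ vanish and $\alpha=z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
The \emph{name} of a feature lists its hash value and its address under each $h_t$. It has $O(\log^2m)$ bits. Each bucket has a table that maps the address of $i$ to the names of $i$ and $\pi(i)$. Unused addresses map to arbitrary names.

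To implement step 2 of a stage, apply Lemma~\ref{lem:lookup} to each bit of this table. Every coordinate of $C_i$ is a conjunction of literals in the name of $i$, and likewise for $C_{\pi(i)}$. So one more layer of $O(v\log^2m)$ ReLUs, with biases scaled by $\alpha$, produces $\alpha C_i$ and $\alpha C_{\pi(i)}$. Both vectors are zero when $\alpha=0$.

We claim that after each stage the encoded residual is $Cy'$ and the output is $CF_\pi(y-y')$, for some $0\le y'\le y$. The buckets of a stage are disjoint. By Lemma~\ref{lem:extract}, each one transfers an amount $\alpha\le y'_i$ of a single feature $i$, or nothing. This preserves the claim, and the support of $y'$ never grows.

Let a \emph{round} consist of one stage for each hash function. If $h_t$ isolates a feature at the start of a round, that feature has residual zero after stage $t$. By Lemma~\ref{lem:hash}, each round more than halves a nonempty support. After $\lceil\log v\rceil+1$ rounds we have $y'=0$, and the output is $CF_\pi(y)$.

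There are $O(\log^2m)$ stages, each with $O(v)$ buckets, and $T=\Theta(m/v)$. The depth is thus $O(q\log^2m)$ and the size is $\tilde O(v\sqrt{m/(vq)}+v^2)$. Take the largest power of two $q\le T^{1/3}$ that keeps the depth at most $d$. For a large enough constant $c$ it exists, and $q=\Theta(\min(d/\log^2m,\,T^{1/3}))$. This gives the stated size.
\end{proof}

\section{Constructions with step gates}\label{app:step}

Every value in this section is bounded in terms of the instance, so \eqref{eq:gate} always applies.

\subsection{Sharing one matrix among many queries}

For $\kappa,s\in\{0,\dots,n\}^n$, define the \emph{comparison matrix} $X_{\kappa,s}$ by $X_{\kappa,s}(u,i)=\mathbf 1[\kappa_i>s_u]$.

\begin{lemma}\label{lem:sort}
Given $\kappa$, $s$ and a vector $x$ from a fixed bounded set, a step network of size $O(n\log^2n)$ computes $X_{\kappa,s}\,x$. The same holds for $X_{\kappa,s}^{\top}x$.
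\end{lemma}

\begin{proof}
Form $n$ records with key $\kappa_i$ and value $x_i$, and $n$ records with key $s_u+1/2$ and value $0$. Sort them by Batcher's network \cite{batcher}, which has $O(n\log^2n)$ comparators. Each comparator uses one step gate to decide whether to swap, and \eqref{eq:gate} to carry out the swap.

Take the suffix sums of the sorted values, which is a linear operation. The sum at the position of record $u$ of the second kind is $(X_{\kappa,s}x)_u$. Return the sums to their original positions by undoing the swaps in reverse order, reusing the stored decisions. For the transpose, put $x$ on the records of the second kind and zero on those of the first, and take prefix sums.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $n\ge2$, and fix $A_1,\dots,A_n\in\{0,1\}^{n\times n}$. Given $\kappa,s,t\in\{0,\dots,n\}^n$, a step network of size $O(n\log^2n)$ computes the binary digits of all the counts
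\[
c_u=\sum_{i,j}A_u(i,j)\,\mathbf 1[\kappa_i>s_u]\,\mathbf 1[\kappa_j>t_u]\qquad(u\in[n]).
\]
\end{lemma}

\begin{proof}
Choose a prime $p$ with $n^2<p\le2n^2$. By Lagrange interpolation, there are polynomials $\psi_1,\dots,\psi_n$ of degree less than $n$, with integer coefficients in $[0,p)$, such that $\psi_u(u')\equiv\mathbf 1[u=u']\pmod p$ for $u,u'\in[n]$. Let $\psi$ be the vector of these polynomials. Define, over the integers,
\[
A(Z)=\sum_u\psi_u(Z)A_u,\qquad
P(Z)=\psi(Z)^{\top}X_{\kappa,s}\,A(Z)\,X_{\kappa,t}^{\top}\,\psi(Z).
\]
Then $P(u)\equiv c_u\pmod p$, and $0\le c_u<p$. The polynomial $P$ has degree less than $3n$. Its coefficients are nonnegative, and each is at most $P(1)\le n^2(n^2p)^3\le8n^{14}$.

Let $Q$ be the least power of two above $8n^{14}$. The network computes the single integer $P(Q)$ from right to left. The vector $\psi(Q)$ and the matrix $A(Q)$ are constants, and Lemma~\ref{lem:sort} applies the two comparison matrices. The network then extracts the $O(n\log n)$ binary digits of $P(Q)$. The coefficients $P_0,P_1,\dots$ of $P$ are the base-$Q$ digits of this integer, so they are linear in the extracted bits.

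For each $u$, form $\sum_jP_j\cdot(u^j\bmod p)$. This is a nonnegative integer of size $n^{O(1)}$ that is congruent to $c_u$. Reduce it modulo $p$ by conditionally subtracting $2^ip$ for decreasing $i$, using \eqref{eq:compare}, and extract the digits of the remainder. This takes $O(\log n)$ neurons for each $u$.
\end{proof}

\subsection{Neural Permutation and unordered AND}

\begin{proof}[Proof of Theorem~\ref{thm:step}(a)]
We run the algorithm of Appendix~\ref{app:relu} with a cheaper implementation of each stage. In bucket $b$, compute $(\alpha_b,\alpha_bw_b)$ as before, and apply step gates to obtain the Boolean address $w_b$. If $\alpha_b=0$, the address obtained is irrelevant.

Fix one of the $O(\log^2m)$ bit positions of a table entry. We must read one bit from each of $B$ tables of size $T$. Let $n$ be the least power of two with $n\ge B$ and $n^3\ge BT$, so that $n=O(v+m^{1/3})$. Pad each table if necessary and cut it into $\max(1,T/n^2)$ squares of side $n$. There are at most $n$ squares in all. An address specifies a square of its table and a position $(i_0,j_0)$ in that square.

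For a square $\Phi$, extended by zero outside $[n]^2$, define the matrix
\[
A(i,j)=\Phi(i,j)+\Phi(i+1,j)+\Phi(i,j+1)+\Phi(i+1,j+1)\bmod2 .
\]
The sum of $A(i,j)$ over $i\ge i_0$ and $j\ge j_0$ telescopes to $\Phi(i_0,j_0)$ modulo $2$. Apply Lemma~\ref{lem:batch} to these matrices with $\kappa_i=i$. Give each square the thresholds $i_0-1$ and $j_0-1$ from the address in its bucket. The lowest digit of each count is the queried entry of that square. The remaining address bits select the correct square in each table, at a total cost of $O(n)$ conjunctions.

We now have the names of $i_b$ and $\pi(i_b)$, where $i_b$ is the feature found in bucket $b$. It remains to form $\sum_b\alpha_bC_{i_b}$. Fix a hash function $h_t$, a position $j$ and a bit $\beta$. Use \eqref{eq:gate} to set $x_b=\alpha_b$ if the address of $i_b$ under $h_t$ has bit $\beta$ in position $j$, and $x_b=0$ otherwise. The required coordinates are
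\[
\sum_b\mathbf 1[h_t(i_b)=b']\,x_b\qquad(b'\in[B]).
\]
This is a difference of two comparison matrices applied to $x$, with keys $h_t(i_b)$ and thresholds $b'-1$ and $b'$. By Lemma~\ref{lem:sort} it costs $\tilde O(v)$ neurons. The vector $\sum_b\alpha_bC_{\pi(i_b)}$ is formed in the same way. Each of the $O(\log^2m)$ stages therefore has size $\tilde O(m^{1/3}+v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}(b)]
Sort $y$ with Batcher's network, and send the constants $1,\dots,m$ back through the stored swaps. This gives distinct ranks $\rho_1,\dots,\rho_m$ such that $\rho_i<\rho_j$ implies $y_i\le y_j$. Let $c_u$ be the number of sets in $G$ whose member of lowest rank is $u$. Then $f_G(y)=\sum_uc_uy_u$.

Lemma~\ref{lem:batch} computes these counts. Take $n=m$ and $\kappa=s=t=\rho$, with
\[
A_u(i,j)=
\begin{cases}
\mathbf 1[\,i=j\text{ and }\{u,i\}\in G\,] & \text{if }k=2,\\
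\mathbf 1[\,i<j\text{ and }\{u,i,j\}\in G\,] & \text{if }k=3.
\end{cases}
\]
Finally, multiply $y_u$ by each binary digit of $c_u$ using \eqref{eq:gate}, and add the products weighted by their powers of two. The total size is $O(m\log^2m)$.
\end{proof}

\end{document}
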